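# Optimal Stochastic Proximal Methods for Non-Smooth Deep Learning with Non-Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regularized training when the loss is only Lipschitz, as for ReLU networks, and the regularizer is non-convex and possibly discontinuous. For such losses, the optimal sample complexity $O(\delta^{-1}\epsilon^{-3})$ of finding a $(\delta,\epsilon)$-stationary point was known only with convex regularizers. We attain it for **every lower semi-continuous coordinate-wise regularizer**, including all $\ell_q$ penalties $(0\le q\le1)$ and quantization onto any fixed grid. We also attain it for all non-decreasing group penalties and for hard top-$k$ and $N{:}M$ sparsity constraints. The constants depend on neither the dimension nor the regularizer. The method uses one sample per step and allows adaptive preconditioners. Its output is a fixed point of a proximal step whose length is optimal up to a constant, which is stronger than the usual subdifferential criterion. The main tool is a convex upper model whose slopes throughout a ball are all true slopes of the regularizer at nearby points.

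## 1 Introduction

Training a sparse or quantized network leads to the problem

$$\min_{\theta\in\mathbb R^d}\ F(\theta):=f(\theta)+\mathcal R(\theta),\tag{1}$$

where the expected loss $f$ is accessed through stochastic gradients and $\mathcal R$ encodes the desired structure.

The *unregularized* problem is well understood even for non-smooth $f$. One cannot efficiently approach a point with a small subgradient [4]. The standard goal is therefore a point at which some average of gradients within distance $\delta$ has norm at most $\epsilon$ [2, 3]. Cutkosky, Mehta and Orabona [5] showed that $\Theta(\delta^{-1}\epsilon^{-3})$ samples are necessary and sufficient. Kornowski [6] extended the lower bound to exact gradients.

The regularizers used for compression are rarely convex. Pruning uses $\ell_0$ and $\ell_q$ penalties, their group versions, and hard budgets on the number of non-zero weights. Quantization uses grid constraints and W-shaped penalties [11]. Yun, Lozano and Yang [1] introduced ProxGen, a family of preconditioned proximal methods for such regularizers, extending [9]. They applied it to ReLU networks, but their analysis requires a smooth loss and a batch size proportional to the number of iterations.

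Non-smooth losses have recently been combined with *convex* regularizers by Li, Tsuchiya and Yamanishi [7], and with convex constraints by Buzaglo and Kornowski [8]. Both reduce the problem to online convex optimization. Other work treats Lipschitz functional constraints [12] and smooth manifolds [13]. These results do not cover a ReLU network with an $\ell_0$ or $\ell_q$ penalty. Table 1 gives a comparison.

**Table 1.** Guarantees for problem (1). For a smooth loss, $\delta$ is of order $\epsilon$.

| Method | Non-smooth loss | Non-convex regularizer | Batch size one | Samples |
|---|---|---|---|---|
| [9], ProxGen [1] | | ✓ | | $O(\epsilon^{-4})$ |
| [10] | | if differentiable | ✓ | $O(\epsilon^{-4})$ |
| [5] (for $\mathcal R=0$) | ✓ | | ✓ | $O(\delta^{-1}\epsilon^{-3})$ |
| [7], and [8] up to logarithms | ✓ | | ✓ | $O(\delta^{-1}\epsilon^{-3})$ |
| **This paper** | ✓ | ✓ (Theorem 2) | ✓ | $O(\delta^{-1}\epsilon^{-3})$ |

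We show that these non-convex regularizers cost no additional samples, up to a universal constant. The contributions are:

- We introduce *exact surrogates* and construct them for coordinate-wise, group and cardinality regularizers. These include every sparsity and quantization regularizer in the experiments of [1].
- We give a preconditioned family of methods, ProxEnv, which attains the optimal rate whenever exact surrogates exist. Its guarantee remains informative for $\ell_0$ and $\ell_q$, where the usual criterion always accepts $\theta=0$.
- For coordinate-wise regularizers, we attain the same rate with a momentum method that accesses $\mathcal R$ only through one proximal mapping per sample.

## 2 A Unified Framework for Non-Smooth Losses

Write $|\cdot|$ for the Euclidean norm. We measure distances by $\|\cdot\|$, which is either $|\cdot|$ or $\|\cdot\|_\infty$, with dual norm $\|\cdot\|_*$. In both cases $\|v\|\le|v|\le\|v\|_*$. Let $G$ be the Lipschitz and gradient bound specified in Section 3. Throughout, fix

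$$\rho=\delta/10,\qquad 0<\lambda\le\delta/(4G).$$

The Moreau envelope of $\mathcal R$ and its set of *slopes* are

$$M(z)=\min_\theta\Big\{\mathcal R(\theta)+\frac{|z-\theta|^2}{2\lambda}\Big\},\qquad P(z)=\Big\{\frac{z-\theta}{\lambda}:\theta\in\operatorname{prox}(z)\Big\},$$

where $\operatorname{prox}(z)$ is the set of minimizers. One may view $z$ as latent weights and $\theta$ as their pruned or quantized version.

**Definition 1 (Exact surrogate).** A convex function $\psi:\mathbb R^d\to\mathbb R$ with $\psi(0)=0$ is an *exact surrogate at $z$* if, whenever $\|u\|\le\rho$:

1. $M(z+u)\le M(z)+\psi(u)$;
2. every $p\in\partial\psi(u)$ belongs to $P(z')$ for some $z'$ with $\|z'-z\|\le3\rho$.

The second property is the essential one. With a non-smooth loss, stationarity is certified at a point displaced from $z$. A quadratic upper model agrees with $M$ at $z$, but at the displaced point its slope can be wrong by order $\rho/\lambda$, which is at least of order $G$. An exact surrogate has no error in the slope. It errs only in the location, and the radius $\delta$ absorbs that error.

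Below, $\sigma_t$ is uniform on $[0,1]$ and $\xi_t$ is uniform on the unit ball of $\|\cdot\|$, all drawn independently.

**Algorithm 1: ProxEnv.** Set $z_1=\theta_0$. For epochs $k=1,\dots,K$:

1. Take an exact surrogate $\psi$ at $z_k$ and choose $u_1\in\arg\min_{\|u\|\le\rho}\psi(u)$.
2. For $t=1,\dots,N$, draw a stochastic gradient $g_t$ at $z_k+\sigma_tu_t+\rho\xi_t$, choose a preconditioner $C_t\succ0$, and set
$$u_{t+1}=\arg\min_{\|u\|\le\rho}\Big\{\langle g_t,u\rangle+\psi(u)+\tfrac12(u-u_t)^{\mathsf T}C_t(u-u_t)\Big\}.\tag{2}$$
3. Let $\hat g=\frac1N\sum_tg_t$, and let $u^*$ minimize $\langle\hat g,u\rangle+\psi(u)$ over $\|u\|\le\rho$. Its optimality condition supplies $p\in\partial\psi(u^*)$ with
$$\langle\hat g+p,u^*\rangle=-\rho\|\hat g+p\|_*.\tag{3}$$
Take $z'$ from Definition 1 and record $\theta_k=z'-\lambda p$.
4. Set $z_{k+1}=z_k+u_I$, with $I$ uniform on $\{1,\dots,N\}$.

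**Existing examples.** If $\mathcal R$ is convex, then $\psi(u)=M(z+u)-M(z)$ is exact. If $\mathcal R$ is concave, then a linearization of $M$ is exact.

**Relationship with earlier methods.** The epoch structure and the certificate (3) follow [7]; see also [8]. Sampling at a random point of a segment comes from [3, 5]. Envelopes of non-convex regularizers appear in [14, 15], latent weights in [16], and convex majorization of concave penalties in [17]. The new ingredients are the second property of Definition 1, the constructions that satisfy it, and the slope filter and rounding rule of Algorithm 2.

### 2.1 Examples of Exact Surrogates

**Coordinate-wise penalties.** In one dimension, fix $p_0\in P(z)$. Take the running maximum of the slopes to the right and the running minimum to the left:

$$h(u)=\begin{cases}\sup\big(\{p_0\}\cup\bigcup_{z<y\le z+u}P(y)\big),&u\ge0,\\[2pt]\inf\big(\{p_0\}\cup\bigcup_{z+u\le y<z}P(y)\big),&u<0,\end{cases}\qquad\psi(u)=\int_0^uh.\tag{4}$$

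For example, take the $\ell_0$ penalty with weight $\mu$ and put $\tau=\sqrt{2\lambda\mu}$. If $|z|<\tau$, then $\lambda h(u)$ is $z+u$ clipped to $[-\tau,\tau]$. If $z>\tau$, it is $z+u$ clipped to $[-\tau,0]$. Within an epoch, a pruned weight thus sees a Huber penalty, and a retained weight is free until it changes sign.

**Group penalties.** For $\varphi(|\theta|)$ with $\varphi$ non-decreasing, we apply (4) to the radius.

**Sparsity constraints.** We keep the current support and allow every slope that can be realized by slightly enlarging the smallest retained weights. These slopes form a convex set, and its support function is the surrogate. Appendix A gives the details.

**Using only proximal mappings.** For coordinate-wise $\mathcal R$, the following variant avoids computing (4).

**Algorithm 2: ProxEnv with momentum.** Use the Euclidean norm. Set $\lambda=\delta/(4G)$, $\eta=\rho/(GN^{3/2})$ and $z_1=\theta_0$. For $k=1,\dots,K$:

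1. Set $y_1=z_k$, take $p_1\in P(y_1)$, and let $u_1$ minimize $\langle p_1,u\rangle$ over $|u|\le\rho/N$.
2. For $t=1,\dots,N$, take $p_t\in P(y_t)$, keeping $p_1$ when $t=1$, and set
$$s_{t,j}=\begin{cases}\max(p_{t,j},p_{1,j}),&y_{t,j}>y_{1,j},\\ \min(p_{t,j},p_{1,j}),&y_{t,j}<y_{1,j},\\ p_{1,j},&y_{t,j}=y_{1,j}.\end{cases}\tag{5}$$
Draw $g_t$ at $y_t+\sigma_tu_t+\rho\xi_t$ and set $y_{t+1}=y_t+u_t$. Let $u_{t+1}$ be the projection of $u_t-\eta(g_t+s_t)$ onto the ball of radius $\rho/N$.
3. Let $\bar s=\frac1N\sum_ts_t$. For each coordinate $j$, choose $t_j\le N$ minimizing $|p_{t,j}-\bar s_j|$, and record $\theta_{k,j}=y_{t_j,j}-\lambda p_{t_j,j}$.
4. Set $z_{k+1}=y_{N+1}$.

## 3 Convergence Analysis

Let $\partial f$ denote the Clarke subdifferential. The Goldstein subdifferential is the compact convex set $\partial_\delta f(\theta)=\operatorname{conv}\bigcup_{\|y-\theta\|\le\delta}\partial f(y)$.

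**Definition 2 (Fixed-point residual).** With $\inf\emptyset=\infty$, let

$$\mathcal S(\theta)=\inf\big\{\|m-g\|_*:\ g\in\partial_\delta f(\theta),\ \ \theta\in\operatorname{prox}(\theta-\lambda m)\big\}.$$

If $\theta\in\operatorname{prox}(\theta-\lambda m)$, then $-m$ lies in the Fréchet subdifferential $\widehat\partial\mathcal R(\theta)$. Hence

$$\operatorname{dist}_*\big(0,\ \partial_\delta f(\theta)+\widehat\partial\mathcal R(\theta)\big)\le\mathcal S(\theta),\tag{6}$$

with equality for convex $\mathcal R$. For smooth $f$ and $\delta=0$, the left side is the criterion of [1].

For non-convex $\mathcal R$, Definition 2 is stronger, in the manner of the $L$-stationarity of Beck and Eldar [18]. For $\ell_0$, the left side of (6) always vanishes at $\theta=0$. The fixed-point condition also requires $|m_j|\le\sqrt{2\mu/\lambda}$ for each pruned weight.

We use three conditions. All selections made by the algorithms are taken to be measurable.

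- **(C-1)** The loss $f$ is $G$-Lipschitz with respect to $\|\cdot\|$.
- **(C-2)** At almost every query point, conditionally on the past, the stochastic gradient $g$ has mean $\nabla f$. For the Euclidean norm, $\mathbb E|g|^2\le G^2$. For $\|\cdot\|_\infty$, we have $\mathbb Eg_j^2\le G_j^2$ with $\sum_jG_j\le G$.
- **(C-3)** The regularizer is proper and lower semi-continuous, and $F(\theta_0)-\inf F\le\Delta<\infty$.

These conditions give $\mathcal R(\theta)\ge\text{const}-G|\theta|$. Thus proximal points exist and $M$ is finite. It is also locally Lipschitz, because $M(z)-|z|^2/(2\lambda)$ is concave. Put $\bar\Delta=\Delta+G\delta$.

**Theorem 1.** *Assume (C-1)–(C-3), and suppose exact surrogates exist at every point. For epoch $k$, set $C_0=0$ and*

$$\mathcal B_k=\frac12\sum_{t=1}^N\Big(\max_{\|v\|\le2\rho}v^{\mathsf T}(C_t-C_{t-1})v+g_t^{\mathsf T}C_t^{-1}g_t\Big).$$

*If $a$ is uniform on $\{1,\dots,K\}$, Algorithm 1 satisfies*

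$$\mathbb E\,\mathcal S(\theta_a)\le3\Big(\frac{\bar\Delta}{\rho K}+\frac{\mathbb E\,\mathcal B_a}{\rho N}+\frac G{\sqrt N}\Big).$$

**Theorem 2.** *Assume (C-1) and (C-3). Suppose $\mathcal R(\theta)=\sum_B\mathcal R_B(\theta_B)$ over disjoint blocks of coordinates, where each $\mathcal R_B$ is one of the following:*

- *(a) any lower semi-continuous function of one variable;*
- *(b) $\varphi(|\theta_B|)$, with $\varphi$ non-decreasing and lower semi-continuous;*
- *(c) the constraint that at most $k_B\ge1$ groups in a given partition of $B$ are non-zero;*
- *(d) a closed convex function or a finite concave function.*

*Then exact surrogates exist at every point for the Euclidean norm. If all blocks have type (a), they also exist for $\|\cdot\|_\infty$.*

Together these give the main result.

**Corollary 1 (Optimal complexity).** *Assume (C-1)–(C-3), and let $\mathcal R$ and the norm be as in Theorem 2. Choose the preconditioners as follows:*

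- *for the Euclidean norm, $C_t=\frac{G\sqrt N}{2\rho}I$;*
- *for $\|\cdot\|_\infty$, the AdaGrad matrices $C_t=\frac1{\sqrt2\rho}\operatorname{diag}\big((\nu^2+\sum_{i\le t}g_{i,j}^2)^{1/2}\big)$, with $0<\nu\le G/(20d)$.*

*Then*

$$\mathbb E\,\mathcal S(\theta_a)\le\frac{30\bar\Delta}{\delta K}+\frac{12G}{\sqrt N}.$$

*For $\epsilon\le G$, the choices $K=\lceil60\bar\Delta/(\delta\epsilon)\rceil$ and $N=\lceil(24G/\epsilon)^2\rceil$ give $\mathbb E\,\mathcal S(\theta_a)\le\epsilon$ with*

$$O\!\left(\frac{(\Delta+G\delta)\,G^2}{\delta\,\epsilon^3}\right)$$

*stochastic gradients. The hidden constant is universal.*

**Theorem 3 (One proximal mapping per sample).** *Assume (C-1)–(C-3), and let all blocks have type (a). Algorithm 2 uses $KN$ stochastic gradients and $KN$ proximal mappings, and satisfies*

$$\mathbb E\,\mathcal S(\theta_a)\le\frac{30\bar\Delta}{\delta K}+\frac{20G}{\sqrt N}.$$

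The hypothesis that the blocks are disjoint cannot be dropped.

**Proposition 1.** *Use the Euclidean norm, and suppose $\kappa=\lfloor G/(100\epsilon)\rfloor\ge2$. There is a regularizer, the sum of a coordinate-wise function and a concave function, with the following property. Take any randomized algorithm that knows $\mathcal R$ and makes at most $\kappa^4-2$ queries. There is a convex $G$-Lipschitz loss with $\Delta\le4G\delta$, and an exact value and subgradient oracle for it, on which the output has $\mathcal S\ge2\epsilon$ with probability at least $2/3$.*

For these parameters, the bound of Corollary 1 would be $O(\kappa^3)$.

**Remarks.**

- **(On optimality)** The class contains $\mathcal R=0$, for which $\mathcal S$ is the Goldstein residual. When $\Delta\ge G\delta$, the Euclidean bound therefore matches the $\Omega(\Delta G^2/(\delta\epsilon^3))$ lower bounds of [5, 6] in their parameter ranges. For instance, [6, Theorem 3.1] proves this bound for zero-respecting algorithms when $\epsilon\le c\min\{G,\delta G^2/\Delta,\Delta/\delta\}$. Optimality is meant over the class, rather than for each regularizer.

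- **(On the proximal step)** The permitted step $\lambda=\delta/(4G)$ is within a factor $16$ of the largest possible. Take $f(\theta)=G|\theta|$ with the constraint $\theta\in\{\pm2\delta\}$. If $\lambda\ge4\delta/G$, both feasible points have $\mathcal S=G-2\delta/\lambda\ge G/2$.

- **(On smooth losses)** If $\nabla f$ is $L$-Lipschitz, set $\delta=\epsilon/L$. Then (6) gives $\mathbb E\operatorname{dist}(0,\widehat\partial F(\theta_a))\le2\epsilon$ with $O(\epsilon^{-4})$ samples. This recovers the rate of [1] with batch size one.

- **(On ReLU networks)** For the Euclidean norm, (C-1) and (C-2) are needed only within distance $2\delta$ of the convex hull of $\operatorname{dom}\mathcal R$. Before each epoch, take $\theta\in\operatorname{prox}(z_k)$ and move $z_k$ toward $\theta$ until their distance is at most $\lambda G$. This lowers $M$ by at least $G$ times the distance moved, so the potential in Appendix B does not increase. All queries then stay within $\lambda G+2\rho<\delta$ of the hull. A box constraint can be added to any penalty of type (a), so the results cover ReLU networks with bounded data, bounded weights and a locally Lipschitz training loss.

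## 4 Conclusion

For Lipschitz losses, coordinate-wise, group and cardinality regularizers admit the same worst-case sample complexity as unregularized training. Low-rank structure is covered when it is imposed on the column pairs of a factorization, with stationarity measured in the factors. We do not settle general non-convex penalties applied directly to singular values, or non-monotone group penalties.

## Broader Impact

This work is theoretical and reports no experiments. It concerns stationarity of compressed models and makes no claim about their accuracy or generalization.

# Supplementary Materials

## A Derivations for Exact Surrogates: Proof of Theorem 2

The envelope is a sum over blocks, and the slope set is a product over blocks. We treat each type separately, writing $M$ and $P$ for the objects of the block in question.

Two facts hold for every block. First, using a proximal point of $y$ as a competitor at $y'$ gives

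$$M(y')\le M(y)+\langle p,y'-y\rangle+\frac{|y'-y|^2}{2\lambda}\qquad(p\in P(y)).$$

Hence $P(y)=\{\nabla M(y)\}$ wherever $M$ is differentiable.

Second, $P$ has a closed graph. If $y_n\to y$ and $P(y_n)\ni p_n\to p$, lower semi-continuity of $\mathcal R$ and continuity of $M$ give $\mathcal R(y-\lambda p)+\lambda|p|^2/2\le M(y)$. Thus $p\in P(y)$.

**Type (a).** Let $y<y'$ have proximal points $\theta,\theta'$. Adding their optimality inequalities gives $(\theta'-\theta)(y'-y)\ge0$. Therefore

$$p'-p\le\frac{y'-y}{\lambda}\qquad\text{for }y<y',\ p\in P(y),\ p'\in P(y').\tag{7}$$

The function $h$ in (4) is non-decreasing. For $0\le u<u'$, the value $h(u)$ is at least some slope at $z+u$, so (7) gives $h(u')\le h(u)+(u'-u)/\lambda$. The symmetric argument applies to the left of zero. Thus $h$ is finite and continuous, and $\psi$ is convex and differentiable.

Almost everywhere, $M'(z+u)\le h(u)$ for $u>0$ and $M'(z+u)\ge h(u)$ for $u<0$. Integration gives $M(z+u)-M(z)\le\psi(u)$.

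Finally, $h(u)$ is a limit of slopes at points of the closed interval between $z$ and $z+u$. By compactness and the closed graph, $h(u)\in P(z')$ for some $z'$ in that interval. In particular, $|z'-z|\le|u|$.

**Type (b).** Let $M_1$ and $P_1$ be the envelope and slopes of the scalar function $t\mapsto\varphi(|t|)$. The inequality $|y-\theta|\ge\big||y|-|\theta|\big|$, together with collinear competitors, gives $M(y)=M_1(|y|)$. It follows that

$$p\in P_1(r),\ \ r\ge0,\ \ |v|=1\quad\Longrightarrow\quad pv\in P(rv).\tag{8}$$

A scalar proximal point $t$ of $r\ge0$ satisfies $|t|\le r$, since otherwise $r$ itself is strictly better. Hence $P_1(r)\subset[0,\infty)$ and $P_1(0)=\{0\}$.

Put $r=|z|$, and let $\psi_1$ and $h$ be given by (4) for the scalar function at $r$. Then $h\ge0$ on $[-r,\infty)$ and $h(-r)=0$. Consequently

$$\psi(u)=\psi_1(|z+u|-r)$$

is convex and differentiable, and it bounds $M(z+u)-M(z)$ from above.

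If $z+u=0$, its gradient is $0\in P(0)$, and we take $z'=0$. Otherwise its gradient is $h(|z+u|-r)\,v$, where $v=(z+u)/|z+u|$. By type (a) and (8), this gradient lies in $P(r'v)$ for some $r'$ between $r$ and $|z+u|$. The point $z'=r'v$ satisfies

$$|z'-z|\le\big|r'-|z+u|\big|+|u|\le2|u|.$$

**Type (c).** We treat all blocks of this type together. A block with at most $k_B$ groups is unconstrained and falls under type (d), so we assume there are more.

Index the groups by $i$, and write $z_i$ for the corresponding subvector. In each block, choose a set $S_B$ of $k_B$ groups with the largest norms $|z_i|$, and let $S=\bigcup_BS_B$. Then $M(z)=\sum_{i\notin S}|z_i|^2/(2\lambda)$.

The squared distance needed to raise all retained norms to at least $\tau$ is

$$c_B(\tau)=\sum_{i\in S_B}(\tau-|z_i|)_+^2.$$

Let $Q$ be the set of vectors $q$ satisfying

$$q_i=0\ \ (i\in S),\qquad\sum_{i\notin S}|q_i-z_i|^2\le\rho^2,\qquad\sum_Bc_B\Big(\max_{i\in B\setminus S}|q_i|\Big)\le\rho^2.$$

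Each $c_B$ is convex and non-decreasing, so $Q$ is convex. It is compact, and it contains the vector that equals $z$ outside $S$ and vanishes on $S$. Define

$$\psi(u)=\frac1\lambda\max_{q\in Q}\langle q,u\rangle.$$

*Realizing the slopes.* Every subgradient of $\psi$ is $q/\lambda$ for some $q\in Q$. Set $z'_i=q_i$ for $i\notin S$. For $i\in S_B$, lengthen $z_i$ if necessary until its norm reaches $\max_{l\in B\setminus S}|q_l|$, using any direction if $z_i=0$.

The groups in $S_B$ are then largest in their block for $z'$. Keeping them is a projection onto the constraint, so $q/\lambda\in P(z')$. The definition of $Q$ gives $|z'-z|^2\le2\rho^2$.

*The upper bound.* Let $|u|\le\rho$ and $y=z+u$. Fix a block and write $k=k_B$. Let $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$ be the sorted group norms of $z$ and $y$. Put $\tau=\max(\alpha_k,\beta_k)$. Since $c_B(\alpha_k)=0$ and sorting does not increase Euclidean distance,

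$$c_B(\tau)\le\sum_{l\le k}(\beta_l-\alpha_l)^2\le|u_B|^2.$$

For $i\in B\setminus S$, let $q_i$ be the projection of $y_i$ onto the ball of radius $\tau$. Set $q_i=0$ on $S$. For $i\notin S$, that ball contains $z_i$, so $|q_i-z_i|\le|u_i|$. Doing this in every block produces $q\in Q$.

Let $T_B$ consist of $k$ largest groups of $y$ in the block. The sets $S_B\setminus T_B$ and $T_B\setminus S_B$ have equal size. On the first, $|y_i|\le\beta_k$. On the second, $|q_i|\ge\beta_k$. Outside $S_B\cup T_B$, we have $q_i=y_i$. Summing over blocks gives $2\lambda M(y)\le\sum_{i\notin S}|q_i|^2$.

Also $\langle q_i,y_i-q_i\rangle\ge0$, and hence

$$\tfrac12|q_i|^2-\tfrac12|z_i|^2\le\langle q_i,q_i-z_i\rangle\le\langle q_i,u_i\rangle.$$

Therefore $M(y)-M(z)\le\langle q,u\rangle/\lambda\le\psi(u)$.

**Type (d).** For a convex block, $M$ is convex and differentiable. Take $\psi(u)=M(z+u)-M(z)$ and $z'=z+u$.

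For a concave block, $M(z)=\inf_v\{\mathcal R_B(z-v)+|v|^2/(2\lambda)\}$ is concave. The first inequality of this appendix makes any $p\in P(z)$ a supergradient. Take $\psi(u)=\langle p,u\rangle$ and $z'=z$.

**Combining the blocks.** Add the surrogates. Their upper bounds add, and their subdifferentials form a product. For $|u|\le\rho$, the realizing point satisfies

$$|z'-z|^2\le4|u|^2+2\rho^2\le9\rho^2.$$

If all blocks have type (a), then $|z'_j-z_j|\le|u_j|$ for every $j$, which proves the claim for $\|\cdot\|_\infty$. ∎

## B Proofs of Theorem 1 and Corollary 1

Let $f_\rho(z)=\mathbb Ef(z+\rho\xi)$. This function is $G$-Lipschitz and differentiable, with $|f_\rho-f|\le G\rho$ and $\nabla f_\rho(z)=\mathbb E\nabla f(z+\rho\xi)$. A stochastic gradient $g$ drawn at $z+\sigma u+\rho\xi$ therefore satisfies

$$\mathbb E\langle g,u\rangle=f_\rho(z+u)-f_\rho(z).\tag{9}$$

Our potential is $\Psi=f_\rho+M$.

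**Lemma 1.** $\Psi(\theta_0)-\inf\Psi\le\bar\Delta$.

*Proof.* Since $M\le\mathcal R$, we have $\Psi(\theta_0)\le F(\theta_0)+G\rho$. For $\theta\in\operatorname{prox}(z)$,

$$\Psi(z)\ge F(\theta)-G\rho-G|z-\theta|+\frac{|z-\theta|^2}{2\lambda}\ge\inf F-G\rho-\frac{\lambda G^2}2.$$

Finally, $2G\rho+\lambda G^2/2\le G\delta$. ∎

The next bound is standard [19, 20].

**Lemma 2.** *For any vectors $g_t$, the iterates (2), started at a minimizer of $\psi$ on the ball, satisfy*

$$\sum_{t=1}^N\big(\langle g_t,u_t-u\rangle+\psi(u_t)-\psi(u)\big)\le\mathcal B_k\qquad(\|u\|\le\rho).$$

*Proof.* Write $|v|_C^2=v^{\mathsf T}Cv$. Strong convexity in (2) gives

$$\langle g_t,u_{t+1}-u\rangle+\psi(u_{t+1})-\psi(u)\le\tfrac12\big(|u-u_t|_{C_t}^2-|u-u_{t+1}|_{C_t}^2-|u_{t+1}-u_t|_{C_t}^2\big).$$

Add the inequality $\langle g_t,u_t-u_{t+1}\rangle\le\frac12|g_t|_{C_t^{-1}}^2+\frac12|u_{t+1}-u_t|_{C_t}^2$ and sum over $t$. The remaining distance terms total at most $\frac12\sum_t(u-u_t)^{\mathsf T}(C_t-C_{t-1})(u-u_t)$. Conclude using $\|u-u_t\|\le2\rho$ and $\psi(u_1)\le\psi(u_{N+1})$. ∎

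In an epoch of either algorithm, define $\hat g=\frac1N\sum_tg_t$ and $\bar g=\frac1N\sum_t\mathbb E[g_t\mid\mathcal F_t]$, where $\mathcal F_t$ is the history before $\sigma_t$ and $\xi_t$ are drawn. Orthogonality of martingale differences gives

$$\mathbb E\|\hat g-\bar g\|_*\le G/\sqrt N.\tag{10}$$

For $\|\cdot\|_\infty$, this follows by applying orthogonality to each coordinate and summing.

**Lemma 3.** *If $p\in P(z')$ and $\|z'-z_k\|\le3\rho$, then $\theta=z'-\lambda p$ satisfies $\mathcal S(\theta)\le3\|\bar g+p\|_*$.*

*Proof.* We have $\theta\in\operatorname{prox}(\theta+\lambda p)$, so $m=-p$ is admissible in Definition 2. The vector $\bar g$ is an average of gradients at points within $2\rho$ of $z_k$.

If $\|p\|_*\le2G$, then $\|\theta-z'\|\le2\lambda G\le\delta/2$. All those points are then within $5\rho+\delta/2=\delta$ of $\theta$. Hence $\bar g\in\partial_\delta f(\theta)$, which gives the claim.

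If $\|p\|_*>2G$, then

$$\mathcal S(\theta)\le\|p\|_*+G\le3(\|p\|_*-G)\le3\|\bar g+p\|_*.\qquad∎$$

**Proof of Theorem 1.** Convexity and $\psi(0)=0$ give $\psi(u^*)\le\langle p,u^*\rangle$. By (3),

$$\langle\hat g,u^*\rangle+\psi(u^*)\le-\rho\|\hat g+p\|_*.$$

Apply Lemma 2 with $u=u^*$, and use the first property of Definition 1:

$$\frac1N\sum_t\big(\langle g_t,u_t\rangle+M(z_k+u_t)-M(z_k)\big)\le-\rho\|\hat g+p\|_*+\frac{\mathcal B_k}N.$$

The left side is integrable because the anchors $z_k$ stay within $K\rho$ of $\theta_0$. By (9) and the uniform choice of $I$, its expectation is $\mathbb E[\Psi(z_{k+1})-\Psi(z_k)]$. Sum over epochs and apply Lemma 1. In the uniformly chosen epoch $a$,

$$\mathbb E\|\hat g+p\|_*\le\frac{\bar\Delta}{\rho K}+\frac{\mathbb E\,\mathcal B_a}{\rho N}.$$

Lemma 3 and (10) complete the proof. ∎

**Proof of Corollary 1.** For the Euclidean choice, substitution gives $\mathbb E\mathcal B_k\le2\rho G\sqrt N$.

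For AdaGrad, put $A_{t,j}=(\nu^2+\sum_{i\le t}g_{i,j}^2)^{1/2}$. Since $g_{t,j}^2/A_{t,j}\le2(A_{t,j}-A_{t-1,j})$, each of the two parts of $\mathcal B_k$ is at most $\sqrt2\rho\sum_jA_{N,j}$. Jensen's inequality gives

$$\mathbb E\mathcal B_k\le2\sqrt2\rho\,(d\nu+G\sqrt N)\le3\rho G\sqrt N.$$

Now apply Theorems 1 and 2. ∎

## C Proof of Theorem 3

Fix an epoch. We use the bounds $\sum_{t\le N}|u_t|\le\rho$, $\sum_{t\le N}|u_t|^2\le\rho^2/N$ and $\rho/\lambda\le G$.

**Step 1: The filtered slopes control the envelope.** Fix a coordinate and drop its index. Let $s(y)$ be the result of applying (5) to any slope at $y$. Then

$$s(y')-s(y)\le\frac{y'-y}\lambda\quad(y<y'),\qquad|s(y)-p_1|\le\frac{|y-y_1|}\lambda.\tag{11}$$

The second inequality follows from (7). For points on the same side of $y_1$, so does the first, because taking a maximum or minimum with a constant is monotone and $1$-Lipschitz. For $y\le y_1\le y'$, the first follows from the second.

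Let $V(y)=\int_{y_1}^ys$. This does not depend on the choice of slopes, which are unique almost everywhere. By (5), $M(y)-M(y_1)\le V(y)$. By (11),

$$V(y_{t+1})-V(y_t)\le s_tu_t+\frac{u_t^2}{2\lambda}.$$

Summing over steps and coordinates gives

$$M(y_{N+1})-M(y_1)\le\sum_t\langle s_t,u_t\rangle+\frac{\rho G}{2N}.\tag{12}$$

**Step 2: Descent.** The momentum update is (2) on the ball of radius $\rho/N$, with $\psi(u)=\langle p_1,u\rangle$, $C_t=I/\eta$, and gradients $g_t+s_t-p_1$. By (11), $|s_t-p_1|\le G$, so these gradients have second moment at most $4G^2$. Lemma 2 at this radius gives

$$\mathbb E\sum_t\langle g_t+s_t,u_t\rangle\le-\rho\,\mathbb E|\hat g+\bar s|+\frac{2\rho^2}{\eta N^2}+2\eta NG^2=-\rho\,\mathbb E|\hat g+\bar s|+\frac{4\rho G}{\sqrt N}.$$

Combine this with (9) and (12), sum over epochs, and use Lemma 1. In the uniformly chosen epoch,

$$\mathbb E|\hat g+\bar s|\le\frac{\bar\Delta}{\rho K}+\frac{9G}{2\sqrt N}.\tag{13}$$

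**Step 3: Rounding to a true slope.** Let $b_j=\max_{t\le N}|u_{t,j}|$. We claim that $|p_{t_j,j}-\bar s_j|\le b_j/\lambda$.

This is clear if $\bar s_j=p_{1,j}$. Suppose $\bar s_j>p_{1,j}$; the other case is symmetric. Some $t$ has $s_{t,j}\ge\bar s_j$. By (5), it satisfies $y_{t,j}>y_{1,j}$ and $p_{t,j}\ge\bar s_j$.

Sort the distinct values among $y_{1,j},\dots,y_{t,j}$ that lie in $[y_{1,j},y_{t,j}]$. Consecutive values differ by at most $b_j$, since some step crosses each gap. Attach to each value a slope observed there, using times $1$ and $t$ at the ends. These slopes start below $\bar s_j$ and end at or above it. By (7), each increase is at most $b_j/\lambda$. The first slope that reaches $\bar s_j$ proves the claim.

Define $p$ and $z'$ by taking their $j$th coordinates to be $p_{t_j,j}$ and $y_{t_j,j}$. Since $\mathcal R$ is coordinate-wise, $p\in P(z')$, and $\theta_k=z'-\lambda p$. The bounds $|z'_j-y_{1,j}|\le\sum_t|u_{t,j}|$ give $|z'-z_k|\le\rho$. Moreover,

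$$|p-\bar s|^2\le\frac1{\lambda^2}\sum_jb_j^2\le\frac1{\lambda^2}\sum_t|u_t|^2\le\frac{G^2}N.$$

Lemma 3, (10) and (13) now give

$$\mathbb E\,\mathcal S(\theta_a)\le\frac{3\bar\Delta}{\rho K}+\frac{39G}{2\sqrt N}.\qquad∎$$

## D Proof of Proposition 1

We use an ordered maximum of linear functions [21] and a chain argument in the style of [22]. Notation is local to this appendix.

**Construction.** Put $H=\kappa^2$ and $D=H(H+1)$. The variable is $x=(t_j,s_j,w_j)_{j\le n}$, where $n$ is large, and the initial point is zero. On the set where $0\le t_j\le2$ and $s_j\ge0$ for all $j$, define

$$\mathcal R(x)=\frac14\sum_j(t_j+s_j)-\max_{|J|\le2H}\sum_{j\in J}(t_j+s_j-1).$$

Set $\mathcal R=\infty$ elsewhere.

Draw $D$ distinct indices uniformly at random, in the order $j_1,i_{1,1},\dots,i_{1,H},j_2,\dots,i_{H,H}$. Write $t^k=t_{j_k}$, $s^k=s_{j_k}$ and $w^{k,l}=w_{i_{k,l}}$, with $t^{H+1}=0$. Call indices outside $\{j_1,\dots,j_H\}$ *decoys*.

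Let $X_k=\sum_{i\le k}(s^i-t^{i+1})$ and $\ell_0=0$. Define $\ell_1,\dots,\ell_D$ by listing, for $k=1,\dots,H$,

$$X_{k-1}+s^k-\kappa w^{k,1},\ \ \dots,\ \ X_{k-1}+s^k-\kappa w^{k,H},\ \ X_k.$$

Set

$$f(x)=-t^1+2\max_{0\le r\le D}\Big\{\ell_r(x)+\frac{D-r}{40D}(1+|x|)\Big\}+2\max_{J'}\sum_{j\in J'}(t_j+s_j),$$

where $J'$ ranges over sets of at most $3H$ decoys. The oracle breaks ties by index and uses the subgradient $0$ for $|x|$ at the origin.

The function $f$ is convex, with Lipschitz constant at most $1+2\sqrt{3H}+\frac1{20}+2\sqrt{6H}\le10\kappa$. We have $F(0)=1/20$. On $\operatorname{dom}\mathcal R$, the last term of $f$ dominates the negative decoy terms of $\mathcal R$. Hence

$$F\ge-2+2\Big(\sum_ks^k-2H\Big)_+-\sum_k(s^k+1)\ge-3H-2,$$

and the initial gap is at most $4H$.

**Stationary points.** Use radius $\kappa/8$. We claim that the left side of (6) is at least $1/5$, unless all $t^k=2$ and at most $3H$ pairs $(t_j,s_j)$ are non-zero.

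Fix a feasible $x$ and a maximizing set $J$ in $\mathcal R(x)$. Freezing $J$ gives an affine upper bound on $\mathcal R$ over its domain that is tight at $x$. Let $c$ be its gradient. Then $\langle\zeta,v\rangle\le\langle c,v\rangle$ for every $\zeta\in\widehat\partial\mathcal R(x)$ and every feasible direction $v$.

The offset terms contribute at most $1/20$ to the norm of a subgradient of $f$. Ignoring them, it suffices to find a feasible $v\ne0$ with $\langle g+c,v\rangle\le-|v|/4$ for every subgradient $g$ within the radius.

1. *Some decoy pair outside $J$ is non-zero.* Decrease one of its positive coordinates. Then $\langle c,v\rangle=-1/4$ and $\langle g,v\rangle\le0$.

2. *Case 1 fails, and $J$ contains $b>H$ decoys.* Each has $t_j+s_j\ge1$. Decrease one positive coordinate of each, so that $|v|=\sqrt b$ and $\langle c,v\rangle=3b/4$. At any point within the radius, at most $H/8$ pair sums have changed by $1/2$ or more. Fewer than $3H$ decoys then have sum above $1/2$, so all of these belong to every maximizing $J'$. They include at least $7b/8$ of the chosen decoys. Thus $\langle g,v\rangle\le-7b/4$.

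3. *The set $J$ contains at most $H$ decoys, and $k$ is the first index with $t^k<2$.* If $k=1$, increasing $t^1$ gives slope at most $-3/4$. If $k>1$, then $t^{k-1}=2$, and maximality forces $j_{k-1}\in J$. Increase $s^{k-1}$ and $t^k$ at rate $1$, and every $w^{k-1,l}$ at rate $1/\kappa$. All $\ell_r$ are unchanged, $\langle c,v\rangle\le-1/2$, and $|v|=\sqrt3$.

If no case applies, all $t^k=2$ and at most $3H$ pairs are non-zero. This proves the claim.

**Queries.** Suppose the first $r$ hidden indices have been revealed before query number $r$, made at $x$. If the coordinates at the remaining hidden indices were zero, all $\ell_{r'}(x)$ with $r'\ge r$ would be equal. Choose $\gamma>0$, depending only on $H$, so small that the offsets make every piece after $\ell_r$ strictly inactive whenever those coordinates are at most $\gamma|x|$ in magnitude.

Call an index *heavy* if one of its coordinates exceeds $\gamma|x|$ in magnitude, or if its pair sum is among the largest $3H$ once the revealed $j_k$ are removed. There are at most $\gamma^{-2}+3H$ heavy indices. If no unrevealed hidden index is heavy, the oracle's answer is determined by $x$ and the first $r+1$ hidden indices.

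Simulate the algorithm using those answers. In the simulation, the unrevealed indices are conditionally uniform among the unused ones. Each query therefore makes one of them heavy with probability at most $D(\gamma^{-2}+3H)/(n-D)$. Until that happens, the simulated and true runs agree.

The index $j_H$ is number $H^2$ in the list, so it is unrevealed after $H^2-2$ queries. The simulated output has $t^H=2$ and at most $3H$ non-zero pairs with probability at most $3H/(n-D)$. For large $n$, the true output thus has residual at least $1/5$ with probability at least $2/3$. Some fixed choice of indices has the same property.

**Scaling.** Replace $f$ and $\mathcal R$ by $10\epsilon\,\omega f(\cdot/\omega)$ and $10\epsilon\,\omega\mathcal R(\cdot/\omega)$, where $\omega=8\delta/\kappa$. The radius becomes $\delta$, and the residual bound becomes $2\epsilon$. The Lipschitz constant is at most $100\epsilon\kappa\le G$, and the gap is at most $320\epsilon\kappa\delta\le4G\delta$. Inequality (6) completes the proof. ∎
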